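\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\PN}{\mathbf{P}_{\mathcal N}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\bxi}{{\bm{\xi}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
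\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sn}{\sigma_{\mathrm{noise}}}
\newcommand{\sr}{\mathrm{StableRank}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Proof that Gradient Descent Learns the Intrinsic Dimension of Data in Two-Layer Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Background noise can inflate the stable rank of a data set and yet leave the stable rank of a network trained on it almost unchanged. Zhang, Gao, Zou and Cao (2025) established this for two-layer convolutional neural networks (CNNs), through a two-stage analysis of gradient descent built on tensor power method lemmas. We give a short, self-contained proof of their theorem. After a change of variable, all filters that compete for a feature advance by the same amount, up to an error that telescopes. One induction then covers the whole trajectory. The argument also removes the additive term from their test loss bound. The original stable rank bound relies on two hypotheses that appear only in its proof. We state both, and show that the bound is false without either of them.
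\end{abstract}

\section{Introduction}

Over-parameterized networks trained by gradient descent often use only a small part of their capacity. The stable rank of the weight matrix is one way to measure that part, and it is natural to ask which property of the data determines it.

A line of works studies such questions on inputs made of signal patches and noise patches \citep{allen2023,cao2022,kou2023}. In this setting, \citet{zhang2025} proved that the stable rank of a trained two-layer CNN is close to the dimension of the clean data, even at noise levels where the stable rank of the data is far larger. They also bounded the training and test losses. Their proof, the only one we know of, cuts training into two stages. The first stage compares the filters with an auxiliary filter by means of three tensor power method lemmas. The second compares the iterates with a continuous-time solution. The noise and the inactive filters are controlled separately in each stage.

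In this work we derive the theorem from a single observation:
\begin{center}
\textit{The filters competing for a feature share one clock, and these clocks also bound the noise.}
\end{center}
The clock of a feature is the accumulated loss derivative of the examples that contain it. Each filter becomes active at a clock reading set by its initialization. Once the first filter is active, the loss falls and the clock nearly stops, so neither the other filters nor the noise have time to grow.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \citet{zhang2025}, together with their description of the individual filters, from one concentration lemma, one scalar inequality and one induction. There are no training stages or hitting times, and the only outside tools are standard tail bounds.
\item We bound the test loss by $O(m^2/(\eta T))$ with no additive term. Both loss bounds hold for every fixed law of the object patches. The proof also covers the activation exponent $q=3$, which the original theorem allows but one step of its proof excludes.
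\item The original proof of the stable rank bound uses that each class has images with a single object patch, and that $\log(\eta T)$ is comparable to $\log T$. We show that neither hypothesis can be dropped, and we find the stable rank when the first one fails. These results are not needed for the main proof.
\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the fixed quantities $K,P,q,\kappa$ and the law of $\cS$ introduced below. The constant $C_0$ is chosen last, and is sufficiently large in terms of the same quantities. A tilde hides logarithmic factors.

\section{Problem setup}

We work in the setting of \citet{zhang2025}, which we now recall.

\begin{definition}
A nonzero matrix $\Ab$ has stable rank $\sr(\Ab)=\|\Ab\|_F^2/\|\Ab\|_2^2$.
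\end{definition}

\begin{definition}[Data distribution $\cD$]
Split $2K$ orthonormal \emph{basis vectors} in $\RR^d$ into two sets $\cU_{+1},\cU_{-1}$ of size $K$, and let $\PN$ project onto their orthogonal complement. To sample $(\Xb,y)$, draw $y$ uniformly from $\{\pm1\}$, and then draw a nonempty set $\cS\subsetneq[P]$ from a fixed law that may depend on $y$. The columns $\xb^{(1)},\dots,\xb^{(P)}$ of $\Xb$ are then drawn independently. An \emph{object patch} ($p\in\cS$) is uniform on $\cU_y$, and a \emph{noise patch} ($p\notin\cS$) has law $N(\mathbf 0,\sn^2\PN)$.
\end{definition}

Let $s_j$ be the smallest value that $|\cS|$ takes with positive probability given $y=j$.

\medskip\noindent\textbf{Two-layer CNNs.} The filters $\wb_{j,r}$, for $j\in\{\pm1\}$ and $r\in[m]$, form the rows of $\Wb\in\RR^{2m\times d}$. The network is $f=F_{+1}-F_{-1}$, where
\[
F_j(\Wb,\Xb)=\frac1m\sum_{r=1}^m\sum_{p=1}^P\sigma(\la\wb_{j,r},\xb^{(p)}\ra).
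\]
Here $\sigma$ is the Huberized ReLU with constants $q\ge3$ and $\kappa>0$. It vanishes on $(-\infty,0]$, and $\sigma'(z)=1\wedge(z/\kappa)^{q-1}$ for $z\ge0$. In particular,
\begin{equation}\label{eq:sigma}
z-\kappa\le\sigma(z)\le z\quad\text{and}\quad\sigma'(z)\le z/\kappa\qquad\text{for }z\ge0.
\end{equation}

\noindent\textbf{Training algorithm.} Let $(\Xb_i,y_i)$, $i\in[n]$, be independent samples from $\cD$ with index sets $\cS_i$. With $\ell(z)=\log(1+e^{-z})$, the training and test losses are
\[
L_S(\Wb)=\frac1n\sum_{i=1}^n\ell\big(y_if(\Wb,\Xb_i)\big),\qquad L_\cD(\Wb)=\EE_{(\Xb,y)\sim\cD}\,\ell\big(yf(\Wb,\Xb)\big).
\]
The entries of $\Wb^{(0)}$ are independent $N(0,\sigma_0^2)$ variables, and $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla L_S(\Wb^{(t)})$.

\section{Stable rank and losses of the trained CNN}

This section states the main theorem and compares it with the original formulation. Throughout the paper we abbreviate
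\[
\nu=\sn\sqrt d,\qquad\lambda=\sqrt{2\log d},\qquad B=\sigma_0^{2-q},\qquad\tau=\eta T/m^2.
\]

\begin{condition}\label{cond}
The parameters satisfy:
\begin{enumerate}[leftmargin=*,nosep]
\item Dimension: $d\ge m^4\vee n^4$.
\item Sample size and width: $n,m\ge C_0\log d$.
\item Learning rate: $\eta\le1$.
\item Initialization scale: $\sigma_0\le d^{-1/2}$.
\end{enumerate}
\end{condition}

This is Condition~3.1 of \citet{zhang2025} with the logarithmic factors made explicit, and without its restrictions on $\eta$ and $\sigma_0$ in terms of $\sn$.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond} and $\nu\le n^{1/q}/(C_0\lambda)$. With probability $1-O(m^{-1})$, the statements below hold for all $T$ such that
\begin{equation}\label{eq:window}
C_0mB\le\eta T\le\exp\Big(\frac{B}{C_0m^2\lambda^q}\Big).
\end{equation}
\begin{enumerate}[leftmargin=*]
\item If $s_{+1}=s_{-1}=1$, then
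\begin{equation}\label{eq:rank}
\big|\sr(\Wb^{(T)})-2K\big|\le O\Big(\frac1{\log(\eta T)}\Big).
\end{equation}
The right side is $O(1/\log T)$ whenever $\eta^{-1}\le\poly(d,\sigma_0^{-1})$.
\item $L_S(\Wb^{(T)})\le O\big(\frac{m^2}{\eta T}\big)$. If $|\cS_i|=1$ for all $i$, then $L_S(\Wb^{(T)})=\Theta\big(\frac{m^2}{\eta T}\big)$.
\item $L_\cD(\Wb^{(T)})\le O\big(\frac{m^2}{\eta T}\big)$.
\end{enumerate}
\end{theorem}

The noise level $\tilde O(n^{1/q})$ and the failure probability are those of \citet[Theorem~3.2]{zhang2025}. That theorem concerns iterations $T\ge\tilde\Omega(mB/\eta)$ for which $\eta T$ is polynomial in the parameters, and these satisfy \eqref{eq:window}. Indeed $B\ge\sqrt d$, so the upper limit holds once $d\ge C_0^2m^4\lambda^{2q}\log^2(\eta T)$, which is their assumption $d=\tilde\Omega(m^4)$.

The two hypotheses in the first conclusion are absent from the original statement, but the original proof uses both. Its Lemma~E.2 takes the probability of $|\cS|=1$ in each class to be a positive constant. Its Section~6.2 arrives at the error $O(1/\log\tau)$ and writes this as $O(1/\log T)$. The next proposition, proved in Appendix~\ref{app:prop}, shows that no proof can avoid them.

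\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\underline s=s_{+1}\wedge s_{-1}$ and $\bar s=s_{+1}\vee s_{-1}$. If also $\tau\ge(C_0B/m)^{\bar s}$, then with probability $1-O(m^{-1})$,
\[
\sr(\Wb^{(T)})=K+K(\underline s/\bar s)^2+O\big(1/\log(\eta T)\big).
\]
\item Take $K=2$, $P=q=3$, $|\cS|=2$, $\nu=1$, $n=m^3$, $d=m^{13}$, $\sigma_0=m^{-20}$, $\eta=m^{-1}$ and $T=m^{23}$. Then $\sr(\Wb^{(T)})\le3.4<2K$ with probability tending to one as $m\to\infty$.
\item If $\eta$ may be arbitrarily small, then $\log(\eta T)$ cannot be replaced by $\log T$ in \eqref{eq:rank}.
\end{enumerate}
\end{proposition}

Thus $2K$ is the wrong value when $s_{+1}\ne s_{-1}$. When $s_{+1}=s_{-1}\ge2$, it is the right value after a longer, still polynomial, time, and it can be wrong before then.

\section{Each basis vector is learned by one filter}

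Theorem~\ref{thm:main} follows from a description of the individual filters. For $\bmu\in\cU_j$, define the index of the \emph{leading filter} and its coordinate along $\bmu$ by
\[
r_\bmu=\mathop{\mathrm{argmax}}_{r\in[m]}\,\la\wb_{j,r}^{(0)},\bmu\ra,\qquad a_\bmu^{(t)}=\la\wb_{j,r_\bmu}^{(t)},\bmu\ra.
\]

\begin{theorem}\label{thm:filters}
Under the assumptions of Theorem~\ref{thm:main}, with probability $1-O(m^{-1})$ the $2K$ leading filters are distinct, and for all $T$ satisfying \eqref{eq:window}, all $j$ and all $\bmu\in\cU_j$,
\[
\frac m{s_j}\log\tau-Cm\le a_\bmu^{(T)}\le m\log\tau+Cm,\qquad\big\|\wb_{j,r_\bmu}^{(T)}-a_\bmu^{(T)}\bmu\big\|_2\le C\sigma_0\sqrt d.
\]
Each remaining filter has norm at most $C\sigma_0\sqrt d$, and $\|\PN(\wb_{j,r}^{(T)}-\wb_{j,r}^{(0)})\|_2\le\sigma_0\sqrt{nP}$ for all $j,r$.
\end{theorem}

For $s_{+1}=s_{-1}=1$ this contains Theorem~4.1 of \citet{zhang2025}, because $\log\tau=\log T-\log(m^2/\eta)$.

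\section{Proof technique}\label{sec:proof}

We state three lemmas and deduce both theorems from them. The lemmas are proved in Appendix~\ref{app:lemmas}. The assumptions of Theorem~\ref{thm:main} are in force, and $T$ satisfies \eqref{eq:window}.

\subsection{Proof of Theorem~\ref{thm:filters}}

Put $\Delta=\kappa^{q-1}B/(m\lambda^q)$. The assumptions give $B\ge1/\sigma_0\ge\sqrt d\ge m^2$, hence $\eta T\ge m^3$, and also $\nu\le d^{1/12}$. For large $C_0$, the numbers $m,n,d,\tau$ therefore exceed any given constant, and
\begin{equation}\label{eq:scales}
\log\frac1{\sigma_0}\le\log(\eta T)\le3\log\tau,\qquad m\log\tau\le\frac{\Delta}{C_0\kappa^{q-1}},\qquad3P\lambda\sigma_0(1\vee\nu)\le1.
\end{equation}
Below, $\wb$ is any filter, $\bmu$ is any basis vector, and $\bxi,\bxi'$ range over the noise patches of the training set.

\medskip\noindent\textbf{The leading filter starts strictly ahead.} The first lemma lists all that we need from the sample and the initialization. The rest of the analysis takes place on this event.

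\begin{lemma}\label{lem:event}
With probability $1-O(m^{-1})$:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $\|\wb^{(0)}\|_2\le2\sigma_0\sqrt d$, \ $|\la\wb^{(0)},\bmu\ra|\le\lambda\sigma_0$, \ $|\la\wb^{(0)},\bxi\ra|\le2\lambda\sigma_0\nu$ \ and \ $\sum_{\bxi'}|\la\bxi,\bxi'\ra|\le5\nu^2$.
\item For each $\bmu\in\cU_j$, at least $cn$ training inputs have exactly $s_j$ object patches, all equal to $\bmu$.
\item The leading filters are distinct. For $\bmu\in\cU_j$ and $r\ne r_\bmu$, we have $a_\bmu^{(0)}\ge\sigma_0$ and $a_\bmu^{(0)}-\la\wb_{j,r}^{(0)},\bmu\ra\ge\sigma_0/(m\lambda)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Competing filters share a clock.} With $g_i^{(t)}=-\ell'(y_if(\Wb^{(t)},\Xb_i))\in(0,1)$, a gradient step is
\begin{equation}\label{eq:gd}
\wb_{j,r}^{(t+1)}=\wb_{j,r}^{(t)}+\frac\eta{nm}\sum_{i,p}jy_i\,g_i^{(t)}\,\sigma'(\la\wb_{j,r}^{(t)},\xb_i^{(p)}\ra)\,\xb_i^{(p)}.
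\end{equation}
Define the \emph{step} and the \emph{clock} of a basis vector $\bmu\in\cU_j$ by
\[
h_\bmu^{(t)}=\frac\eta{nm}\sum_{(i,p):\,\xb_i^{(p)}=\bmu}g_i^{(t)},\qquad\Lambda_\bmu^{(t)}=\sum_{t'<t}h_\bmu^{(t')}.
\]
Note that $0\le h_\bmu^{(t)}\le P\eta/m\le1\wedge\kappa$. By orthogonality,
\begin{equation}\label{eq:signal}
\la\wb_{\pm j,r}^{(t+1)},\bmu\ra=\la\wb_{\pm j,r}^{(t)},\bmu\ra\pm h_\bmu^{(t)}\sigma'(\la\wb_{\pm j,r}^{(t)},\bmu\ra).
\end{equation}
By \eqref{eq:sigma}, the update with the minus sign cannot increase the absolute value. Hence
\begin{equation}\label{eq:wrong}
|\la\wb_{-j,r}^{(t)},\bmu\ra|\le\lambda\sigma_0\qquad\text{for all }t.
\end{equation}
For the plus sign, we change variable to
\begin{equation}\label{eq:Phi}
\Phi(x)=\int_\kappa^x\frac{\mathrm dz}{\sigma'(z)},\qquad\text{which satisfies}\quad-\kappa^{q-1}x^{2-q}\le\Phi(x)\le x\quad\text{for }x>0.
\end{equation}
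In this variable the dynamics is almost a translation, on the polynomial and the linear part of $\sigma$ alike.

\begin{lemma}\label{lem:clock}
If $x_0>0$ and $x_{t+1}=x_t+h_t\sigma'(x_t)$ with $h_t\in[0,1]$, then for all $t$,
\[
0\le\Phi(x_0)+\sum_{t'<t}h_{t'}-\Phi(x_t)\le\log\frac1{\sigma'(x_0)}.
\]
\end{lemma}

\noindent\textbf{The clocks slow down before the noise can grow.} For $\bmu\in\cU_j$, let
\[
u^{(t)}(\bmu)=\frac1m\sum_{r=1}^m\sigma(\la\wb_{j,r}^{(t)},\bmu\ra)\ \ge\ 0\vee\frac{a_\bmu^{(t)}-\kappa}m
\]
be the contribution of one patch $\bmu$ to $F_j$. The next lemma is the only induction in the proof.

\begin{lemma}\label{lem:induction}
For all $t\le T$, $i\in[n]$, $j\in\{\pm1\}$ and $\bmu\in\cU_j$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\big|y_if(\Wb^{(t)},\Xb_i)-\sum_{p\in\cS_i}u^{(t)}(\xb_i^{(p)})\big|\le1$ \ and \ $h_\bmu^{(t)}\ge\frac{c\eta}me^{-s_ju^{(t)}(\bmu)}$.
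\item $a_\bmu^{(t)}\le m\log\tau+Cm$, \ $\Phi(a_\bmu^{(0)})+\Lambda_\bmu^{(t)}\le\Delta/2$ \ and \ $\Lambda_\bmu^{(t)}\le CB$.
\item $\|\PN(\wb^{(t)}-\wb^{(0)})\|_2\le\sigma_0\sqrt{nP}$ for every filter. In particular $\|\PN\wb^{(t)}\|_2\le3\sigma_0\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:filters}]
Fix $\bmu\in\cU_j$ and write $a_t,h_t,\Lambda_t,s$ for $a_\bmu^{(t)},h_\bmu^{(t)},\Lambda_\bmu^{(t)},s_j$.

We first bound $b_t=\la\wb_{j,r}^{(t)},\bmu\ra$ for $r\ne r_\bmu$ and $t\le T$. If $b_0\le0$, then $b_t=b_0$. Otherwise Lemma~\ref{lem:event} gives
\begin{equation}\label{eq:lead}
\Phi(a_0)-\Phi(b_0)\ge\frac{a_0-b_0}{\sigma'(a_0)}\ge\frac{\sigma_0}{m\lambda}\Big(\frac\kappa{\lambda\sigma_0}\Big)^{q-1}=\Delta.
\end{equation}
By \eqref{eq:Phi} and Lemmas~\ref{lem:clock} and~\ref{lem:induction}(b),
\[
-\kappa^{q-1}b_t^{2-q}\le\Phi(b_t)\le\Phi(b_0)+\Lambda_t\le-\Delta/2,
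\]
so $b_t\le(2m\lambda^q)^{1/(q-2)}\sigma_0\le2m\lambda^3\sigma_0$. In both cases $|b_t|\le\sigma_0\sqrt d\le1$. Since the leading filters are distinct, this bound, \eqref{eq:wrong} and Lemma~\ref{lem:induction}(b,c) give every claim except the lower bound on $a_T$.

The bound on $b_t$ also gives $u^{(t)}(\bmu)\le a_t/m+1$, so $h_te^{sa_t/m}\ge c\eta/m$ by Lemma~\ref{lem:induction}(a). Let $V_t=\Lambda_t+me^{sa_t/m}$. Then
\[
V_{t+1}-V_t\ge h_t\big(1+\sigma'(a_t)e^{sa_t/m}\big)\ge\tfrac12h_te^{sa_t/m}\ge c\eta/m.
\]
The first inequality uses $e^x\ge1+x$. The second holds because $\sigma'(a_t)=1$ if $a_t\ge\kappa$, and $e^{sa_t/m}\le2$ otherwise. Summing over $t<T$ gives $V_T\ge cm\tau$. Since $\Lambda_T\le CB\le Cm\tau/C_0$, we obtain $e^{sa_T/m}\ge c\tau/2$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace each leading filter by $a_\bmu^{(T)}\bmu$ and every other filter by zero. The nonzero singular values of the resulting matrix are the $2K$ numbers $a_\bmu^{(T)}=\Theta(m\log\tau)$. By Theorem~\ref{thm:filters}, it differs from $\Wb^{(T)}$ by $O(\sqrt m)$ in Frobenius norm, and hence in operator norm. Therefore
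\begin{equation}\label{eq:sr}
\sr(\Wb^{(T)})=\frac{\sum_\bmu(a_\bmu^{(T)})^2}{\max_\bmu(a_\bmu^{(T)})^2}+O\Big(\frac1{\log\tau}\Big).
\end{equation}
If $s_{+1}=s_{-1}=1$, then every $a_\bmu^{(T)}$ equals $m\log\tau+O(m)$, and \eqref{eq:rank} follows from \eqref{eq:scales}. If moreover $\eta^{-1}\le\poly(d,\sigma_0^{-1})$, then $\log T=O(\log(\eta T))$, because $\eta T\ge\sigma_0^{-1}\ge\sqrt d$.

We turn to the losses. Almost surely, a training or test input with label $y$ has at least $s_y$ object patches. Theorem~\ref{thm:filters} then gives
\begin{equation}\label{eq:margin}
\sum_{p\in\cS}u^{(T)}(\xb^{(p)})\ge\log\tau-C.
\end{equation}
By Lemma~\ref{lem:induction}(a) and $\ell(z)\le e^{-z}$, we get $L_S(\Wb^{(T)})\le C/\tau$. If the $i$-th input has a single object patch $\bmu$, its margin is at most $a_\bmu^{(T)}/m+2\le\log\tau+C$, so its loss is at least $c/\tau$. This proves the second conclusion.

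For a test input, \eqref{eq:margin} and \eqref{eq:wrong} give
\[
\ell\big(yf(\Wb^{(T)},\Xb)\big)\le\frac C\tau\exp\Big(\frac1m\sum_{r=1}^m\sum_{p\notin\cS}|\la\wb_{-y,r}^{(T)},\xb^{(p)}\ra|\Big)\le\frac C{\tau m}\sum_{r=1}^m\prod_{p\notin\cS}e^{|\la\wb_{-y,r}^{(T)},\xb^{(p)}\ra|},
\]
where the last step is Jensen's inequality. Given $\Wb^{(T)}$, $y$ and $\cS$, the inner products in each product are independent centered Gaussians. Their standard deviation is at most $3\sigma_0\nu\le1$ by Lemma~\ref{lem:induction}(c). Each factor thus has mean at most $2\sqrt e$, and $L_\cD(\Wb^{(T)})\le C/\tau$.
\end{proof}

\section{Conclusions and future work}

We have proved the rank robustness theorem of \citet{zhang2025} by measuring time in accumulated loss derivatives. One bound on these clocks controls both the inactive filters and the noise. The argument depends on the exact orthogonality of the basis vectors to each other and to the noise, which is what makes \eqref{eq:signal} a scalar recursion. It would be interesting to extend it to correlated features, and to describe the stable rank at times beyond \eqref{eq:window}, when further filters may become active.

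\appendix

\section{Additional related works}

\noindent\textbf{Feature learning in CNNs.} Expanding a filter in the training noise patches and bounding the coefficients by induction is the signal-noise decomposition of \citet{cao2022}. From \citet{zhang2025} we take the observations that the step in \eqref{eq:signal} does not depend on the filter, that the largest initial coordinate wins, and that inputs containing only one basis vector bound the step from below. They also derive logarithmic growth from a recursion of the form $x_{t+1}=x_t+c_1e^{-c_2x_t}$. Comparisons between the loss derivatives of different examples appear in \citet{chatterji2021} and \citet{kou2023}. More recently, \citet{xiang2026} proved alignment and an $O(1/t)$ training loss for gradient flow on ReLU CNNs, under a different data model.

\medskip\noindent\textbf{Comparison of growing sequences.} The tensor power method lemmas that Lemma~\ref{lem:clock} replaces go back to \citet{allen2023}. The function $\Phi$ is the classical separation of variables behind the Bihari--LaSalle inequality, whose discrete form was applied to gradient methods by \citet[Appendix~C]{benarous2021}. Lemma~\ref{lem:clock} is a two-sided variant with arbitrary steps. Gaps between the largest initial coordinates are also used by \citet{ren2024}. Our proof of the gap shifts a density, a device familiar from the analysis of perturbed leaders \citep{kalai2005}.

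\section{Proofs in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:event}}

\begin{proof}
(a) A standard Gaussian vector in $\RR^d$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. A standard Gaussian variable exceeds $\lambda$ in absolute value with probability at most $2/d$. Given $\bxi$, the variables $\la\wb^{(0)},\bxi\ra$ and $\la\bxi',\bxi\ra$, for another patch $\bxi'$, are centered Gaussians with standard deviations $\sigma_0\|\bxi\|_2$ and $\sn\|\bxi\|_2$. Take a union bound over $O(mn+n^2)=O(\sqrt d)$ events. With probability $1-O(d^{-1/2})$, we obtain the first three bounds and
\[
\sum_{\bxi'}|\la\bxi,\bxi'\ra|\le4\nu^2+2nP\lambda\nu^2/\sqrt d\le5\nu^2.
\]

(b) Each input has the stated form with the constant probability $\frac12K^{-s_j}\PP(|\cS|=s_j\mid y=j)$. By Hoeffding's inequality, the claim fails with probability at most $2Ke^{-cn}\le1/d$.

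(c) The indices $r_\bmu$ are independent and uniform on $[m]$, so two leading filters coincide with probability at most $K^2/m$. Fix $\bmu\in\cU_j$. The variables $Z_r=\la\wb_{j,r}^{(0)},\bmu\ra/\sigma_0$ are independent standard Gaussians, and $\PP(\max_rZ_r<1)\le0.85^m$. For $0<\epsilon\le1$ and $z\le\lambda$, their density satisfies $\varphi(z+\epsilon)\ge e^{-2\epsilon\lambda}\varphi(z)$. Let $M=\max_{r\ge2}Z_r$. The probability that the largest $Z_r$ exceeds all the others by at least $\epsilon$ is
\begin{equation}\label{eq:gap}
m\,\PP(Z_1\ge M+\epsilon)\ge e^{-2\epsilon\lambda}\,m\,\PP(M\le Z_1\le\lambda)=e^{-2\epsilon\lambda}\,\PP\big(\max_rZ_r\le\lambda\big)\ge1-2\epsilon\lambda-\frac{2m}d.
\end{equation}
Take $\epsilon=1/(m\lambda)$ and a union bound over the $2K$ basis vectors.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clock}}

\begin{proof}
Let $\theta_t=\sigma'(x_t)/\sigma'(x_{t+1})\in(0,1]$. Since $\sigma'$ is nondecreasing, $h_t\theta_t\le\Phi(x_{t+1})-\Phi(x_t)\le h_t$. Hence
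\[
0\le h_t-\big(\Phi(x_{t+1})-\Phi(x_t)\big)\le1-\theta_t\le\log\sigma'(x_{t+1})-\log\sigma'(x_t).
\]
Sum these inequalities and use $\sigma'\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:induction}}

\begin{proof}
We show by induction on $t\le T$ that
\begin{equation}\label{eq:IH}
|\la\wb^{(t)}-\wb^{(0)},\bxi\ra|\le\sigma_0\nu\qquad\text{for all }\wb\text{ and }\bxi,
\end{equation}
and obtain (a)--(c) along the way. No constant below depends on $t$ or on $C_0$.

\smallskip\noindent\emph{If \eqref{eq:IH} holds at time $t$, so does (a).} Lemma~\ref{lem:event}(a) gives $|\la\wb^{(t)},\bxi\ra|\le3\lambda\sigma_0\nu$. By \eqref{eq:wrong} and \eqref{eq:scales}, both $F_{-y_i}(\Wb^{(t)},\Xb_i)$ and the noise part of $F_{y_i}(\Wb^{(t)},\Xb_i)$ lie in $[0,1]$. This is the first half of (a). Since $e^{-z}/4\le-\ell'(z)\le e^{-z}$ for $z\ge-1$, it follows that
\[
g_i^{(t)}=\Theta\Big(\exp\Big[-\sum_{p\in\cS_i}u^{(t)}(\xb_i^{(p)})\Big]\Big).
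\]
Summing over the inputs in Lemma~\ref{lem:event}(b) gives the second half of (a). We also get
\begin{equation}\label{eq:steps}
h_\bmu^{(t)}\le\frac{C\eta}me^{-a_\bmu^{(t)}/m},\qquad\frac\eta mg_i^{(t)}\le C\sum_\bmu h_\bmu^{(t)}.
\end{equation}
The first bound holds because $g_i^{(t)}\le Ce^{-u^{(t)}(\bmu)}$ for every input containing $\bmu$. For the second, let $\bmu$ minimize $u^{(t)}$ over $\cU_{y_i}$. Then $g_i^{(t)}\le Ce^{-s_{y_i}u^{(t)}(\bmu)}$, and (a) applies.

\smallskip\noindent\emph{If \eqref{eq:IH} holds before time $t$, then (b) holds at time $t$.} By \eqref{eq:signal}, \eqref{eq:steps} and $e^x-1\le2x$ on $[0,1]$, each step increases $e^{a_\bmu/m}$ by at most $C\eta/m^2$. Thus $e^{a_\bmu^{(t)}/m}\le C\tau$, which is the first bound in (b). Lemma~\ref{lem:clock}, \eqref{eq:Phi} and \eqref{eq:scales} now give
\[
\Phi(a_\bmu^{(0)})+\Lambda_\bmu^{(t)}\le a_\bmu^{(t)}+\log\frac1{\sigma'(\sigma_0)}\le Cm\log\tau\le\Delta/2.
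\]
Both $-\Phi(a_\bmu^{(0)})$ and $\Delta$ are at most $\kappa^{q-1}B$, so $\Lambda_\bmu^{(t)}\le CB$.

\smallskip\noindent\emph{If \eqref{eq:IH} holds before time $t$, then \eqref{eq:IH} and (c) hold at time $t$.} Summing \eqref{eq:gd} over time gives $\PN(\wb^{(t)}-\wb^{(0)})=\sum_\bxi\rho_\bxi\bxi$, where the coefficient of a patch $\bxi$ of the $i$-th input satisfies
\[
|\rho_\bxi|\le\frac{\sigma'(3\lambda\sigma_0\nu)}n\sum_{t'<t}\frac\eta mg_i^{(t')}\le\frac{C(\lambda\sigma_0\nu)^{q-1}}n\sum_\bmu\Lambda_\bmu^{(t)}\le\frac{C\sigma_0(\lambda\nu)^{q-1}}n.
\]
Here we used \eqref{eq:steps} and then (b). Since $(\lambda\nu)^q\le n/C_0^q$, we get $\nu|\rho_\bxi|\le\sigma_0/5$. The last bound of Lemma~\ref{lem:event}(a) now yields \eqref{eq:IH}. Finally,
\[
\|\PN(\wb^{(t)}-\wb^{(0)})\|_2^2=\sum_\bxi\rho_\bxi\la\wb^{(t)}-\wb^{(0)},\bxi\ra\le nP\sigma_0^2,
\]
which together with $\|\wb^{(0)}\|_2\le2\sigma_0\sqrt d$ gives (c).
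\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

This appendix is not used in the proofs of the two theorems. In parts (i) and (ii) we work on the event of Lemma~\ref{lem:event}.

\begin{proof}[Proof of (i)]
Fix $\bmu\in\cU_j$ and put $s=s_j$, $\tau_t=\eta t/m^2$ and $\tau_*=C_0B/m$. If $\tau_*\le\tau_t\le\tau$, Theorem~\ref{thm:filters} applies at time $t$ and gives $u^{(t)}\ge s^{-1}\log\tau_t-C$ on $\cU_j$. An input containing $\bmu$ has at least $s-1$ further object patches, so for these $t$ the first bound in \eqref{eq:steps} gains a factor $C\tau_t^{-1+1/s}$. Summing the increments of $e^{a_\bmu/m}$ gives
\[
e^{a_\bmu^{(T)}/m}\le C\tau_*+\frac{C\eta}{m^2}\sum_{t=1}^T\tau_t^{-1+1/s}\le C\tau^{1/s}.
\]
With the lower bound of Theorem~\ref{thm:filters}, this shows $a_\bmu^{(T)}=(m/s_j)\log\tau+O(m)$. Now apply \eqref{eq:sr}.
\end{proof}

\begin{proof}[Proof of (ii)]
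Here $B=\tau=m^{20}$, and Condition~\ref{cond}, the noise bound and \eqref{eq:window} hold for large $m$. Write $\cU_{+1}=\{\bmu,\bmu'\}$ with $a_\bmu^{(0)}>a_{\bmu'}^{(0)}$. Three further events have probability $1-o(1)$. First, \eqref{eq:gap} for $2m$ variables and $\epsilon=\lambda^{-2}$ gives $a_\bmu^{(0)}-a_{\bmu'}^{(0)}\ge\sigma_0/\lambda^2$. As in \eqref{eq:lead}, this implies
\[
\Phi(a_\bmu^{(0)})-\Phi(a_{\bmu'}^{(0)})\ge\kappa^2B/\lambda^4.
\]
Second, by Chebyshev's inequality, each of $\bmu,\bmu'$ occurs $(1+O(1/m))n/2$ times among the training patches. Third, at least $n/8$ inputs contain both.

Let $t_0$ be the first time that $a_\bmu\vee a_{\bmu'}\ge\kappa$. Theorem~\ref{thm:filters} gives $t_0\le T/2$, so $t_1:=t_0+B/\eta\le T$. Before $t_0$, we have $u^{(t)}\le\kappa/m+\sigma_0\sqrt d$ on $\cU_{+1}$, and all other terms in a margin are $O(\lambda\sigma_0)$. Hence $g_i^{(t)}=\frac12+O(1/m)$ on class $+1$, and the two clocks agree up to a factor $1+O(1/m)$. Since $\Lambda_\bmu^{(t_0)}\le CB$ and every step is at most $P\eta/m$,
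\[
\Lambda_{\bmu'}^{(t_1)}\le\Lambda_\bmu^{(t_0)}+O(B/m).
\]
Lemma~\ref{lem:clock} gives $\Phi(a_\bmu^{(0)})+\Lambda_\bmu^{(t_0)}\le O(\log m)$, and then $\Phi(a_{\bmu'}^{(t_1)})\le-\kappa^2B/\lambda^4+O(B/m)<0$. Thus $a_{\bmu'}<\kappa\le a_\bmu$ throughout $[t_0,t_1]$. On this interval the inputs containing both vectors give $h_\bmu\ge(c\eta/m)e^{-a_\bmu/m}$, so each step increases $e^{a_\bmu/m}$ by at least $c\eta/m^2$. The total increase is at least $cB/m^2$, and therefore
\[
a_\bmu^{(T)}\ge18m\log m-O(m).
\]
On the other hand, let $z=a_\bmu\wedge a_{\bmu'}$. At all times up to $T$, every margin in class $+1$ is at least $2z/m-C$, so each step increases $e^{2z/m}$ by at most $C\eta/m^2$. Hence $z\le10m\log m+O(m)$ at time $T$. By \eqref{eq:sr}, the stable rank is at most $3+(10/18)^2+o(1)<3.4$.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $|\cS|=1$, $\sn=0$ and $m$ large. Let $\eta\to0$ with $\eta T$ and all other parameters fixed. Since $\nabla L_S$ is Lipschitz, $\Wb^{(T)}$ converges to the gradient flow solution $\Wb$ at time $\eta T$. A bound $O(1/\log T)$ would force $\sr(\Wb)=2K$ with probability $1-O(1/m)$.

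Without noise, $\Wb\PN=\Wb^{(0)}\PN$. Write this matrix as $R\Gb$ with $R>0$ and $\|\Gb\|_F=1$. The radius $R$ has a density and is independent of the pair $(\Gb,\Ab)$, where $\Ab=\Wb-\Wb\PN$. With probability $1-o(1)$ as $m\to\infty$, the $2m$ rows of $\Gb$ have squared norms $O(1/m)$ and pairwise inner products $O(\lambda/(m\sqrt d))$, so that $\|\Gb\|_2^2=O(1/m)<1/(2K)$. Since $\Wb\Wb^\top=\Ab\Ab^\top+R^2\Gb\Gb^\top$, the quantity $\|\Wb\|_F^2-2K\|\Wb\|_2^2$ is then strictly increasing in $R$, and it vanishes with conditional probability zero. Thus $\PP(\sr(\Wb)=2K)=o(1)$, a contradiction.
\end{proof}

\end{document}
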